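# MINIMIZING THE SPECTRAL RADIUS AT DEGENERATE AND DEFECTIVE POINTS: OPTIMALITY CONDITIONS WITHOUT FULL RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho(x)$ be the spectral radius of a real $C^1$ matrix function $A(x)$, and let $\rho(x_0)>0$. Overton and Womersley characterized first-order local minima of $\rho$ by dual matrices when $A$ is affine, the active eigenvalues are nondefective, and the dual linear system has full rank. We allow arbitrary Jordan structure and a deficient rank. Each active eigenvalue receives an explicit allowance, computed from its Jordan block sizes, and we assume that the rank deficiency carried by any set of active eigenvalues is at most the sum of their allowances. Then one of three cases occurs: normal dual matrices certify a first-order local minimum; no dual matrices exist, and a linear feasibility problem gives the tangent to a descent curve; or only abnormal dual matrices exist, and first derivatives cannot decide optimality. The third case is impossible for nondefective eigenvalues. Apart from two families of Jordan structures at nonreal eigenvalues, we show that none of the rank inequalities can be relaxed within the class of $C^1$ functions. In the nondefective case the counterexamples are affine.

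**Key words.** spectral radius, nonsmooth optimization, dual matrices, constraint qualification, derogatory eigenvalue

**AMS subject classifications.** 15A18, 49J52, 90C46

## 1. Introduction.

Let $A(x)$ be a real $n\times n$ matrix that is a continuously differentiable function of $x=(\xi_1,\dots,\xi_m)^T$ near $x_0$, and let $\rho(x)$ be its spectral radius. We take $x_0=0$ and write
$$A_0=A(0),\qquad A_k=\frac{\partial A}{\partial \xi_k}(0),\qquad \rho_0=\rho(0).$$
We assume throughout that $\rho_0>0$, since otherwise $x_0$ is a global minimizer. We say that $\rho$ has a *first-order local minimum* at $x_0$ if
$$\rho(x)\ge \rho_0-o(\|x\|).\tag{1.1}$$
Our problem is to decide (1.1) from $A_0,\dots,A_m$, and to reduce $\rho$ when (1.1) fails. The difficulty depends on the *active* eigenvalues of $A_0$, those of modulus $\rho_0$. An eigenvalue is *nondefective* if all its Jordan blocks have size one, and *derogatory* if it has more than one block.

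Overton and Womersley (1988, Theorem 5.1) solved the problem for affine $A$ under two assumptions: the active eigenvalues are nondefective, and a certain linear system for "dual matrices" has a unique solution. Then (1.1) holds exactly when the dual matrices are nonnegative multiples of the identity. They left open both the defective case and the degenerate case, in which the system loses rank. Some rank assumption is needed, as the following example shows.

*Example 1.1.* Let $A=I+E$, where $E$ ranges over the real $3\times3$ matrices satisfying
$$E_{12}=0,\qquad E_{13}=0,\qquad E_{11}+\operatorname{tr}E=0.$$
The trace does not vanish on this space, so the dual condition fails. However, $E_{11}$ is an eigenvalue of $E$, and either $E_{11}$ or $\operatorname{tr}E$ is nonnegative. Thus $E=0$ minimizes $\rho$. Now drop the constraint $E_{13}=0$. The problem is still degenerate, but the dual condition gives the right answer, because
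$$E=\begin{bmatrix}3&0&1\\-64&0&-21\\0&1&-6\end{bmatrix}$$
is feasible and has characteristic polynomial $(z+1)^3$. We shall see that, for a real nondefective triple eigenvalue, the dual condition gives the right answer under any two linear constraints.

Much has been learned since 1988. Burke and Overton (1994) derived trace conditions that restrict the splitting of a defective eigenvalue. Burke and Overton (2001) found the regular subgradients of the spectral abscissa at every matrix, and Burke and Eaton (2018) did the same for a class of functions that includes the spectral radius. These functions are subdifferentially regular exactly when the active eigenvalues are nonderogatory. In that case the chain rule (Rockafellar and Wets (1998, Theorem 10.6)) gives matching necessary and sufficient first-order conditions under a standard qualification; see also Burke, Lewis, and Overton (2001). At a derogatory eigenvalue the two halves of the chain rule no longer match. The necessary condition involves the larger set of limiting subgradients, whose description is delicate already for blocks of sizes 2 and 1 (Grundel and Overton (2014)).

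The main contribution of this paper is an explicit bound on the loss of rank under which the smaller set of dual matrices still gives a necessary condition. Theorem 5.2 applies to any number of real and nonreal active eigenvalues with any Jordan structure. Its hypothesis is a system of inequalities, one for each set of derogatory active eigenvalues. Theorem 6.1 shows that each inequality is best possible for $C^1$ functions, unless it involves a nonreal eigenvalue with block sizes $(2,1,\dots,1)$ or $(3,1,\dots,1)$. The form of the dual matrices and their sufficiency are essentially contained in the work just cited. To our knowledge, their necessity under the rank condition and the sharpness of that condition are new.

The proof rests on a result about subspaces of the commutant of a nilpotent matrix $N$ (Theorem 4.1). For $N=0$ and subspaces linear over the ground field, it follows from de Bondt (2013, Theorem 3.3); the first space in Example 1.1 also appears in that paper. The threshold for $N=0$ is familiar from the problem of prescribing eigenvalues together with entries (London and Minc (1972), de Oliveira (1973)). The device of degenerating a matrix space to one fixed by a triangular group is taken from Draisma, Kraft, and Kuttler (2006).

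Section 2 defines the dual matrices and the rank condition, and § 3 collects perturbation estimates. In § 4 we prove the result on commutants. The optimality conditions are in § 5, together with a version for generic data. Sharpness is treated in § 6.

## 2. Dual matrices and the rank condition.

Let $\lambda_1,\dots,\lambda_q$ be the distinct active eigenvalues with nonnegative imaginary part, and let $t_j$ be the algebraic multiplicity of $\lambda_j$. Put $\mathbb F_j=\mathbb R$, $e_j=1$ if $\lambda_j$ is real, and $\mathbb F_j=\mathbb C$, $e_j=2$ otherwise. Choose $P_j,Q_j\in\mathbb F_j^{n\times t_j}$ with
$$P_j^TQ_j=I,\qquad A_0Q_j=\lambda_jQ_j(I+N_j),\qquad P_j^TA_0=\lambda_j(I+N_j)P_j^T,$$
where $N_j$ is nilpotent. We work with tuples in the real vector space $\mathcal X=\bigoplus_j\mathbb F_j^{t_j\times t_j}$, which carries the nondegenerate pairing
$$\langle Y,E\rangle=\sum_j\operatorname{Re}\operatorname{tr}(Y_jE_j).$$
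Operations on tuples are componentwise, and **all dimensions are real dimensions**. Define $C_k\in\mathcal X$ by
$$(C_k)_j=\lambda_j^{-1}(I+N_j)^{-1}P_j^TA_kQ_j .$$

Let $\mathcal Z_j$ be the commutant of $N_j$ in $\mathbb F_j^{t_j\times t_j}$, and let $\mathcal P_j=\mathbb F_j[N_j]$. These spaces coincide exactly when $\lambda_j$ is nonderogatory. Put $\mathcal Z=\bigoplus\mathcal Z_j$ and $\mathcal P=\bigoplus\mathcal P_j$. The solution space of the *dual system* is
$$\mathcal K=\{Y\in\mathcal Z:\ \operatorname{Im}\operatorname{tr}Y_j=0\text{ for all }j,\ \ \langle Y,C_k\rangle=0\text{ for all }k\}.\tag{2.1}$$

A *dual tuple* is a nonzero $Y\in\mathcal K$ of the form
$$Y_j=\sum_{l\ge0}\theta_{jl}N_j^l,\qquad \theta_{jl}\in\mathbb F_j,\quad \theta_{j0}\ge0,\quad \operatorname{Re}\theta_{j1}\ge0,\tag{2.2}$$
where $\theta_{jl}=0$ whenever $N_j^l=0$. Its components are the dual matrices. It is *normal* if some $\theta_{j0}>0$, and *abnormal* otherwise. If all active eigenvalues are nondefective, every dual tuple is normal.

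For $S\subseteq\{1,\dots,q\}$, define the *deficiency* carried by $S$ as
$$\Delta(S)=\dim\{Y\in\mathcal K:\ Y_j\in\mathcal P_j\text{ for all }j\notin S\}-\dim(\mathcal K\cap\mathcal P).$$

Now let $N$ be a nilpotent matrix over $\mathbb F\in\{\mathbb R,\mathbb C\}$ with block sizes $u_1\ge\dots\ge u_p$, and let $e=\dim\mathbb F$. If $p\ge2$, let $w$ be the number of indices $i$ with $u_i\ge u_2$. The *allowance* of $N$ is
$$\delta=\begin{cases}0&\text{if }p=1,\\ e(w-1)&\text{if }p\ge2,\ u_1=u_2,\\ e(w-2)+1&\text{if }p\ge2,\ u_1>u_2.\end{cases}\tag{2.3}$$
Write $\delta_j$ for the allowance of $N_j$ over $\mathbb F_j$. A real derogatory eigenvalue has allowance $w-1$, and a nondefective eigenvalue has allowance $e_j(t_j-1)$. Our *rank condition* is
$$\Delta(S)\le\sum_{j\in S}\delta_j\qquad\text{for every set $S$ of indices of derogatory active eigenvalues.}\tag{R}$$
Adding nonderogatory indices to $S$ changes neither side.

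*Remark.* Suppose that the active eigenvalues are nondefective. With $Y_j=(U_j-iV_j)^T$, the equations in (2.1) are equations (5.4) and (5.6) of Overton and Womersley. Their full rank assumption implies $\dim\mathcal K\le1$. Every derogatory eigenvalue has $\delta_j\ge1$, so their assumption implies (R). At the other extreme, (R) is vacuous when all active eigenvalues are nonderogatory.

## 3. Perturbation of the active eigenvalues.

Let $\alpha(M)$ denote the largest real part of an eigenvalue of $M$. Put
$$L_j=\log(I+N_j)=N_j-\tfrac12N_j^2+\cdots,\qquad L=(L_1,\dots,L_q).$$
Each of $L_j,N_j$ is a polynomial in the other. They therefore have the same invariant subspaces, block sizes, and commutant. Rewriting (2.2) in powers of $L_j$ leaves $\theta_{j0}$ and $\theta_{j1}$ unchanged.

LEMMA 3.1. *There is a real analytic submersion $\mathcal H$ from a neighborhood of $A_0$ in $\mathbb R^{n\times n}$ into $\mathcal X$, depending only on $A_0$ and the chosen bases, such that $H(x)=\mathcal H(A(x))$ satisfies $H(0)=L$ and*
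$$\log(\rho(x)/\rho_0)=\max_j\alpha(H_j(x))\tag{3.1}$$
*near $0$. The derivative $H'$ of $H$ at $0$ satisfies*
$$\langle Y,H'd\rangle=\sum_k d_k\langle Y,C_k\rangle\qquad(Y\in\mathcal Z,\ d\in\mathbb R^m).\tag{3.2}$$

*Proof.* For $X$ near $A_0$, let $\Pi_j(X)$ be the spectral projection for the eigenvalues near $\lambda_j$. It is analytic in $X$ (Kato (1984)), and real if $\lambda_j$ is real. Put
$$Q_j(X)=\Pi_j(X)Q_j\,(P_j^T\Pi_j(X)Q_j)^{-1},\qquad J_j(X)=P_j^TXQ_j(X).$$
Then $P_j^TQ_j(X)=I$ and $XQ_j(X)=Q_j(X)J_j(X)$. Let $\mathcal H_j(X)$ be the principal logarithm of $J_j(X)/\lambda_j$. This gives (3.1).

Differentiate at $A_0$ in a direction $\dot X$. Since $P_j^T\dot Q_j=0$, we have $P_j^TA_0\dot Q_j=0$, so $\dot J_j=P_j^T\dot XQ_j$. For any $E\in\mathcal X$, the choice $\dot X=\sum_je_j\operatorname{Re}(Q_jE_jP_j^T)$ gives $\dot J_j=E_j$ for all $j$. The logarithm is a local diffeomorphism, so $\mathcal H$ is a submersion. Finally,
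$$\int_0^1\exp(sL_j)\,\dot{\mathcal H}_j\exp((1-s)L_j)\,ds=\lambda_j^{-1}P_j^T\dot XQ_j.$$
Multiplying by $Y_j\exp(-L_j)$ and taking traces gives (3.2). □

*Remark.* If the active eigenvalues are nondefective, then $L=0$ and $H'd=\sum d_kC_k$. Since $\alpha$ is continuous and positively homogeneous,
$$\log(\rho(x)/\rho_0)=\max_j\alpha((H'x)_j)+o(\|x\|).\tag{3.3}$$
In this case (1.1) says that all directional derivatives of $\rho$ are nonnegative, which is the definition used by Overton and Womersley.

The next lemma is a form of the trace conditions of Burke and Overton (1994).

LEMMA 3.2. *Let $N$ be a fixed nilpotent $t\times t$ matrix. Suppose that $\|E\|=O(\varepsilon)$ as $\varepsilon\downarrow0$ and that $\alpha(N+E)\le0$. Then the eigenvalues of $N+E$ are $O(\varepsilon^{1/2})$. Moreover, for fixed $Y=\sum\theta_lN^l$ with $\theta_0\ge0$ and $\operatorname{Re}\theta_1\ge0$,*
$$\operatorname{Re}\operatorname{tr}(YE)\le t\theta_0\,\alpha(N+E)+O(\varepsilon^{3/2}).$$

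*Proof.* The eigenvalues $\nu_i$ of $N+E$ satisfy
$$\sum_i\nu_i^{l+1}=(l+1)\operatorname{tr}(N^lE)+O(\varepsilon^2),\qquad l\ge0.$$
Their real parts are nonpositive, so the case $l=0$ gives $\operatorname{Re}\nu_i=O(\varepsilon)$. The real part of the case $l=1$ then gives $\sum(\operatorname{Im}\nu_i)^2=O(\varepsilon)$. Substituting these bounds back, we obtain
$$\operatorname{Re}\operatorname{tr}(NE)\le O(\varepsilon^2),\qquad \operatorname{Im}\operatorname{tr}(NE)=O(\varepsilon^{3/2}),\qquad \operatorname{tr}(N^lE)=O(\varepsilon^{3/2})\quad(l\ge2).$$
Also $\operatorname{Re}\operatorname{tr}E\le t\,\alpha(N+E)$. The inequality follows. □

## 4. Triangular forms in the case of one multiple eigenvalue.

Let $N$ be nilpotent on $\mathbb F^t$. In this section only, $\mathcal Z$ denotes its commutant and $\mathcal P=\mathbb F[N]$. A *frame* for $N$ is an ordered decomposition of $\mathbb F^t$ as a direct sum of nonzero cyclic invariant subspaces. The block sizes may occur in any order. Each frame defines a notion of block upper triangular matrix.

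THEOREM 4.1. *Let $K$ be a real subspace with $\mathcal P\subseteq K\subseteq\mathcal Z$ and $\dim K/\mathcal P\le\delta$, where $\delta$ is given by (2.3). Then there is a frame in which every block upper triangular member of $K$ belongs to $\mathcal P$.*

*Proof.* We may assume $p\ge2$. Call a real subspace between $\mathcal P$ and $\mathcal Z$ *bad* if it has the same dimension as $K$ and admits no such frame. For each frame, meeting the block upper triangular matrices in more than $\mathcal P$ is a closed condition. The bad subspaces therefore form a closed subset of a real Grassmannian. This set is invariant under conjugation by invertible elements of $\mathcal Z$, because these permute the frames and fix $\mathcal P$. Suppose that it is nonempty.

Fix a frame $M_1,\dots,M_p$ with sizes $u_1\ge\dots\ge u_p$, cyclic vectors $g_i$, and projections $\pi_i$. Let $\mathfrak s$ consist of the block upper triangular elements of $\mathcal Z$ with real eigenvalues. In a Jordan basis these are upper triangular with real diagonal, so $\mathfrak s$ is a solvable real Lie algebra.

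*Step 1: some bad $K$ satisfies $[\mathfrak s,K]\subseteq K$.* This is an instance of the real form of Borel's fixed point theorem (Vinberg (1961)); we include the argument. Choose subalgebras $0=\mathfrak s_0\subset\mathfrak s_1\subset\dots\subset\mathfrak s$, each an ideal of codimension one in the next. Suppose that $K$ is bad and $\mathfrak s_i$-stable, and take $X\in\mathfrak s_{i+1}\setminus\mathfrak s_i$.

The spaces $\exp(\tau X)K\exp(-\tau X)$ are bad and $\mathfrak s_i$-stable. Since $\operatorname{ad}X$ has real eigenvalues, their Plücker vector is a finite sum of constant vectors multiplied by functions $\tau^a\exp(b\tau)$ with $b$ real. One term dominates, so the spaces converge as $\tau\to\infty$. The limit is bad, $\mathfrak s_i$-stable, and fixed by the flow. It is therefore $\mathfrak s_{i+1}$-stable, and induction completes the step.

Fix such a $K$. Since every $\pi_i$ lies in $\mathfrak s$, the space $K$ splits into joint eigenspaces of the maps $\operatorname{ad}\pi_i$:
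$$K=K_0\oplus\bigoplus_{a\ne b}K_{ab},\qquad K_{ab}=K\cap\pi_a\mathcal Z\pi_b,$$
where $K_0\supseteq\mathcal P$ is block diagonal. For $a<b$, let $\iota_{ab}\in\pi_a\mathcal Z\pi_b$ send $g_b$ to $N^{u_a-u_b}g_a$. It is injective on $M_b$, and maps $M_b$ onto $M_a$ if $u_a=u_b$. We have $\mathbb F\iota_{ab}\subseteq\mathfrak s$. Consequently, if $Y\in K$, then $K$ contains all $\mathbb F$-multiples of $[\iota_{ab},Y]$.

*Step 2: $K_0=\mathcal P$.* Otherwise, after subtracting an element of $\mathcal P$, we find
$$Y=\operatorname{diag}(y_1(N),\dots,y_p(N))\in K_0$$
with $y_1=0$ and $y_i\not\equiv0\pmod{z^{u_i}}$ for some $i\ge2$. For $a<b$,
$$[Y,\iota_{ab}]=\iota_{ab}\,(y_a-y_b)(N).$$
Hence $\dim K_{ab}\ge e$ whenever $y_a\not\equiv y_b\pmod{z^{u_b}}$.

This applies to the pair $\{1,i\}$. Let $h\in\{2,\dots,w\}\setminus\{i\}$. If $y_h\not\equiv0\pmod{z^{u_h}}$, it applies to $\{1,h\}$. Otherwise it applies to $\{h,i\}$, because $u_h=u_2\ge u_i$. We have found at least $w-1$ distinct pairs. Counting $Y$ as well gives $\dim K/\mathcal P\ge1+e(w-1)>\delta$, a contradiction.

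*Step 3: if $K_{ba}\ne0$ with $a<b$, then $a=1$ and $u_1>u_2$.* Take $0\ne Y\in K_{ba}$. The commutator $[\iota_{ab},Y]$ is block diagonal. Its block $a$ is $\iota_{ab}Y\ne0$, its block $b$ is $-Y\iota_{ab}$, and its other blocks vanish. By Step 2 it equals $y(N)\neq0$ for some polynomial $y$.

A nonzero polynomial in $N$ cannot vanish on a block of size $u_1$. Thus $a=1$. If $u_1=u_2$, the same fact gives $b=2$. But then $\iota_{12}:M_2\to M_1$ is an isomorphism commuting with $N$, so $\iota_{12}Y=y(N)$ on $M_1$ implies $Y\iota_{12}=y(N)$ on $M_2$. Hence $y(N)=-y(N)$ on $M_2$, which is impossible.

*Step 4: choice of the order.* Let $a\ge2$ be the largest index with $K_{a1}\ne0$, and put $a=1$ if there is none. For $2\le h<a$, taking commutators of $K_{a1}$ with $\iota_{ha}$ shows that $\dim K_{h1}\ge e$.

We claim that $K_{1b}=0$ for $2\le b\le a$. Suppose not. Then $a\ge2$, so $u_1>u_2$ by Step 3. Both $K_{1b}$ and $K_{b1}$ are nonzero. For $2\le h<b$ we have $\dim K_{h1}\ge e$. For $b<h\le w$, the map $\iota_{bh}$ is onto $M_b$, and taking its commutators with $K_{1b}$ gives $\dim K_{1h}\ge e$. Therefore $\dim K/\mathcal P\ge2+e(w-2)>\delta$. This proves the claim.

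Now arrange the summands in the order
$$M_p,\dots,M_{a+1},\ M_1,\ M_a,\dots,M_2.$$
By Step 3 and the claim, $K_{ih}\ne0$ with $i\ne h$ implies that $M_h$ precedes $M_i$. In the new frame, $K$ is thus the sum of $\mathcal P$ and a space of strictly block lower triangular matrices. So $K$ is not bad, a contradiction. □

## 5. Optimality conditions in the case of several active eigenvalues with arbitrary Jordan structure.

We return to the notation of § 2. The rank condition is used only through the following property.

> (T) There are frames for $N_1,\dots,N_q$ such that every $Y\in\mathcal K$ whose components are block upper triangular with real eigenvalues belongs to $\mathcal P$.

LEMMA 5.1. *Condition* (R) *implies* (T).

*Proof.* We use the theorem of Rado (1942) in the deficiency form of Perfect (1969). If $\mathcal W_1,\dots,\mathcal W_q$ are subspaces of a finite-dimensional space, the largest dimension that can be spanned by choosing at most $\delta_j$ vectors from each $\mathcal W_j$ is
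$$\min_S\Big(\sum_{j\in S}\delta_j+\dim\sum_{j\notin S}\mathcal W_j\Big).$$

Let $V_j=\mathcal Z_j/\mathcal P_j$, and let $\bar{\mathcal K}$ be the image of $\mathcal K$ in $\bigoplus V_j$. Let $\mathcal W_j$ consist of the real linear functionals on $\bar{\mathcal K}$ that depend only on component $j$. The common kernel of the $\mathcal W_j$ with $j\notin S$ has dimension $\Delta(S)$. By (R), the minimum above equals $\dim\bar{\mathcal K}$. Taking kernels of the chosen functionals, we obtain subspaces $R_j\subseteq V_j$ of codimension at most $\delta_j$ with
$$\bar{\mathcal K}\cap\bigoplus_jR_j=0.\tag{5.1}$$

We replace $R_1,\dots,R_q$ in turn, preserving (5.1). At stage $h$, put
$$K'=\{Y_h:\ Y\in\bar{\mathcal K},\ Y_j\in R_j\text{ for all }j\ne h\}.$$
By (5.1), $K'\cap R_h=0$, so $\dim K'\le\delta_h$. Theorem 4.1 gives a frame for $N_h$ such that the image $R_h'\subseteq V_h$ of the block upper triangular elements of $\mathcal Z_h$ satisfies $K'\cap R_h'=0$.

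If $Y\in\bar{\mathcal K}$ has $Y_h\in R_h'$ and $Y_j\in R_j$ for $j\ne h$, then $Y_h=0$, and hence $Y=0$ by (5.1). We may therefore replace $R_h$ by $R_h'$. After stage $q$, (5.1) implies (T). □

THEOREM 5.2. *Let $A$ be $C^1$ near $x_0=0$, with $\rho_0>0$. Assume* (R)*, or more generally* (T).

(a) *If a normal dual tuple exists, then $\rho$ has a first-order local minimum at $x_0$. This part needs neither* (R) *nor* (T).

(b) *If no dual tuple exists, then there is a $C^1$ curve with $x(0)=x_0$ and*
$$\rho(x(\varepsilon))\le\rho_0\exp(-\varepsilon/2)\quad\text{for all small }\varepsilon>0.$$
*In particular, $\rho$ has neither a local minimum nor a first-order local minimum at $x_0$.*

(c) *If dual tuples exist but all are abnormal, then $A_0,\dots,A_m$ do not decide optimality. Among the $C^1$ functions with this value and these derivatives, there is one whose spectral radius has a strict local minimum at $x_0$, and one for which* (1.1) *fails.*

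*In particular, if there is no abnormal dual tuple, then* (1.1) *holds if and only if a normal dual tuple exists.*

*Proof.* (a) Let $Y$ be a normal dual tuple and put $\varepsilon=\|x\|$. We need only consider $x$ with $\rho(x)\le\rho_0$. By (3.2), Lemma 3.2, and (3.1),
$$o(\varepsilon)=\langle Y,H(x)-L\rangle\le\Big(\sum_jt_j\theta_{j0}\Big)\log\frac{\rho(x)}{\rho_0}+O(\varepsilon^{3/2}).$$
The sum is positive, so (1.1) follows.

For (b) and (c), fix frames as in (T), and use bases adapted to them in which each $L_j$ is in upper triangular Jordan form. Let $\mathcal U$ be the real space of block upper triangular tuples in $\mathcal X$ whose diagonal blocks are purely imaginary multiples of identity matrices. These diagonal blocks are zero when $\mathbb F_j=\mathbb R$.

Define tuples $I_j$ and $G_j$ supported in component $j$. That component of $I_j$ is the identity. That component of $G_j$ has a single nonzero entry, equal to 1, in position $(2,1)$ of one largest Jordan block; if $L_j=0$, put $G_j=0$. For $U\in\mathcal U$ and $\tau,\sigma\in\mathbb R^q$, let
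$$\Gamma(U,\tau,\sigma)=L+U-\sum_j(\tau_jI_j+\sigma_jG_j).$$
A nilpotent Jordan block with $-\sigma_j$ placed in position $(2,1)$ has its eigenvalues in $\{0,\pm i\sqrt{\sigma_j}\}$. Hence
$$\alpha(\Gamma_j(U,\tau,\sigma))=-\tau_j\qquad\text{if }\sigma_j\ge0.\tag{5.2}$$

Consider the polyhedral cone
$$\mathcal C=\Big\{H'd-[W,L]-U+\sum_j(\tau_jI_j+\sigma_jG_j):\ d\in\mathbb R^m,\ W\in\mathcal X,\ U\in\mathcal U,\ \tau,\sigma\ge0\Big\}.$$
We claim that every nonzero $Y$ with $\langle Y,\cdot\rangle\ge0$ on $\mathcal C$ is a dual tuple. Orthogonality to all $[W,L]$ gives $Y\in\mathcal Z$. Orthogonality to $\mathcal U$ makes each $Y_j$ block upper triangular, with diagonal blocks of real trace. Each diagonal block commutes with a Jordan block, so it has a single eigenvalue, which must be real. Orthogonality to all $H'd$ now gives $Y\in\mathcal K$, by (3.2). Thus $Y\in\mathcal P$ by (T). Finally,
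$$t_j\theta_{j0}=\langle Y,I_j\rangle\ge0,\qquad\operatorname{Re}\theta_{j1}=\langle Y,G_j\rangle\ge0.$$
This proves the claim.

(b) By the claim and Farkas' lemma, $\mathcal C=\mathcal X$. In particular, $-\sum_j(I_j+G_j)\in\mathcal C$, so the linear system
$$H'd=[W,L]+U-\sum_j(\tau_jI_j+\sigma_jG_j)\tag{5.3}$$
has a solution with all $\tau_j\ge1$ and $\sigma_j\ge1$. The $C^1$ map
$$\Phi(x,W,U,\tau,\sigma)=H(x)-\exp(W)\,\Gamma(U,\tau,\sigma)\exp(-W)$$
vanishes at the origin. Its derivative there is onto, because its range contains $\mathcal C$. The solution of (5.3) lies in the kernel of that derivative.

By the implicit function theorem, $\Phi^{-1}(0)$ contains a $C^1$ curve through the origin with this solution as tangent. Along the curve, $\sigma_j(\varepsilon)>0$ and $\tau_j(\varepsilon)\ge\varepsilon/2$ for small $\varepsilon>0$. Equations (3.1) and (5.2) give the stated bound. Since $x(\varepsilon)=O(\varepsilon)$, (1.1) fails.

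(c) Let $Y$ be an abnormal dual tuple. Since $\mathcal H$ is a submersion, there is a real matrix $F$ with $\langle Y,\mathcal H'(A_0)F\rangle=1$. Put
$$\tilde A(x)=A_0+\sum_k\xi_kA_k+\|x\|^{5/4}F.$$
With $\varepsilon=\|x\|$, we have $\langle Y,\mathcal H(\tilde A(x))-L\rangle=\varepsilon^{5/4}+O(\varepsilon^2)$. If the spectral radius of $\tilde A(x)$ were at most $\rho_0$, Lemma 3.2 would bound this quantity above by $O(\varepsilon^{3/2})$. That is impossible for small $x\ne0$, so $x_0$ is a strict local minimizer for $\tilde A$.

For the other function, note that every $Y$ that is nonnegative on $\mathcal C$ satisfies $\langle Y,\sum_jI_j\rangle=0$. Hence $-\sum_jI_j\in\mathcal C$, and (5.3) has a solution with $\tau_j\ge1$ and $\sigma_j\ge0$. Taking real parts of traces shows that $d\ne0$. The curve
$$\gamma(\varepsilon)=\exp(\varepsilon W)\,\Gamma(\varepsilon U,\varepsilon\tau,\varepsilon\sigma)\exp(-\varepsilon W)$$
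has tangent $H'd$ at $0$. Since $\mathcal H$ is a submersion, there is a smooth real matrix function $R(\varepsilon)=O(\varepsilon^2)$ with
$$\mathcal H\Big(A_0+\varepsilon\sum_kd_kA_k+R(\varepsilon)\Big)=\gamma(\varepsilon).$$
By (5.2), the function $A_0+\sum_k\xi_kA_k+R(d^Tx/\|d\|^2)$ has spectral radius at most $\rho_0\exp(-\varepsilon)$ at $x=\varepsilon d$, for small $\varepsilon>0$. □

COROLLARY 5.3. *Suppose that the active eigenvalues are nondefective and that $\Delta(S)\le\sum_{j\in S}e_j(t_j-1)$ for every $S$. Then $\rho$ has a first-order local minimum at $x_0$ if and only if there are $\kappa_j\ge0$, not all zero, with*
$$\sum_j\kappa_j\operatorname{Re}\operatorname{tr}(\bar\lambda_jP_j^TA_kQ_j)=0,\qquad k=1,\dots,m.$$
*Otherwise the vector $d$ obtained from* (5.3) *is a descent direction.*

*Proof.* Here the dual tuples have the form $(\kappa_jI)_j$ and are all normal. The last assertion follows from (3.3), since $\alpha((H'd)_j)=-\tau_j$. □

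*Remark.* For a single real nondefective eigenvalue of multiplicity $t$, it is enough that the matrices $P_1^TA_kQ_1$ span a space of dimension $t^2-t+1$. The assumption of Overton and Womersley requires dimension $t^2-1$.

*Example 5.1.* In their § 6, Overton and Womersley consider
$$A(\xi)=\begin{bmatrix}1+\gamma\xi&1\\-\xi&1+\gamma\xi\end{bmatrix}.$$
The dual system reduces to $\theta_1=(2\gamma+1)\theta_0$. There is no abnormal dual tuple, and a normal one exists exactly when $\gamma\ge-\frac12$. This agrees with their direct calculation.

Condition (R) guards against the worst case. For generic data, far more rank may be lost. Let $u_{j1}\ge\dots\ge u_{jp_j}$ be the block sizes of $N_j$, and put
$$m_*=\sum_{j=1}^q\Big(e_j\sum_{i=1}^{p_j}i\,u_{ji}-(e_j-1)p_j\Big).$$

THEOREM 5.4. *Fix $A_0$ and $m\ge m_*$. Prescribe arbitrarily the restrictions of the functionals $\langle\cdot,C_k\rangle$ to $\mathcal P$; these determine the dual tuples. In the affine space of all $(A_1,\dots,A_m)$ with these restrictions,* (T) *holds outside a proper algebraic subset.*

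*Proof.* Fix any frames, and let $\mathcal T$ be the space of block upper triangular tuples in $\mathcal Z$ with real eigenvalues. The part of $\mathcal Z_j$ that maps a block of size $u$ to one of size $v$ has dimension $e_j\min(u,v)$. Hence $\dim\mathcal T=m_*$.

Write $\mathcal T=(\mathcal T\cap\mathcal P)\oplus\mathcal T'$, and let $\phi(Y)=(\langle Y,C_k\rangle)_k\in\mathbb R^m$. Condition (T) holds if $\phi$ induces an injection
$$\mathcal T'\longrightarrow\mathbb R^m/\phi(\mathcal T\cap\mathcal P).$$
The target is fixed by the prescription and has dimension at least $\dim\mathcal T'$. Since $A_k\mapsto C_k$ is onto $\mathcal X$ and $\mathcal T'\cap\mathcal P=0$, every linear map between these two spaces occurs. Injectivity therefore fails only on a proper algebraic subset. □

In the nondefective case, a real eigenvalue contributes $t_j(t_j+1)/2$ to $m_*$, and a nonreal one contributes $t_j^2$. These are the dimensions of the symmetric and Hermitian matrices. For large multiplicities, $m_*$ is about half the number of parameters needed for full rank.

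## 6. Sharpness.

Call a derogatory active eigenvalue *exceptional* if it is nonreal and has block sizes $(2,1,\dots,1)$ or $(3,1,\dots,1)$.

THEOREM 6.1. *Let $A_0$ have positive spectral radius, and let $S$ be a nonempty set of indices of derogatory, nonexceptional active eigenvalues. For some $m$ there is a $C^1$ function $A$ with $A(0)=A_0$ such that:*

(i) *$\rho$ has a first-order local minimum at $0$, but no dual tuple exists;*

(ii) *$\Delta(S)=1+\sum_{j\in S}\delta_j$, and every other inequality in* (R) *holds.*

*The function can be taken affine if each eigenvalue indexed by $S$ either has $u_1=u_2$ or is real with $u_2=1$.*

*Proof.* Choose the bases so that each $N_j$ is in Jordan form, with nonincreasing block sizes. We first treat one index $j\in S$ and suppress it from the notation.

For a $t\times t$ matrix $E$, let $\hat E_{ab}$ be the entry in the last row of block $a$ and the first column of block $b$. Then $\hat E_{ab}=\operatorname{tr}(Z_{ab}E)$, where $Z_{ab}$ is the outer product of the right eigenvector of block $b$ and the left eigenvector of block $a$. In particular, $Z_{ab}$ commutes with $N$.

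Let $s_l$ be the sum of the principal minors of order $l$ of $N+E$. We need the expansion underlying the perturbation theory of Lidskii (1966); see Moro, Burke, and Overton (1997). A term of $s_l$ of degree $h$ in $E$ comes from a permutation of $l$ indices. Its $h$ factors from $E$ cut the cycles of this permutation into $h$ runs of consecutive indices, each within one Jordan block. Therefore
$$l\le u_1+\dots+u_h,\tag{6.1}$$
where $u_i=0$ for $i>p$. If $h\le p$ and equality holds, the runs are entire blocks. For $h\le p$ and $l=u_1+\dots+u_h$ we thus have
$$s_l=(-1)^{l-h}\sum_{\mathcal I}\det\hat E[\mathcal I]+O(\|E\|^{h+1}),\tag{6.2}$$
where $\mathcal I$ ranges over the sets of $h$ blocks of total size $l$, and $\hat E[\mathcal I]$ is the corresponding principal submatrix.

In each of three cases we give constraints on $E$ and a real linear functional $\psi$ such that, under the constraints,
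$$\|E\|=O(\varepsilon),\quad\alpha(N+E)\le0\quad\Longrightarrow\quad\alpha(N+E)\ge\psi(E)-o(\varepsilon).\tag{6.3}$$

*Case A: $u_2=1$, and either $\mathbb F=\mathbb R$ or $u_1=1$.* Require the off-diagonal entries in the last row of $E$ to vanish, and put $\psi(E)=\operatorname{Re}E_{tt}$. Then $E_{tt}$ is an eigenvalue of $N+E$, which gives (6.3).

*Case B: $u_1=u_2=u\ge2$.* Require $\hat E_{1b}=0$ for $2\le b\le w$, and put
$$\psi(E)=\operatorname{Re}(\operatorname{tr}E+\hat E_{11})/t.$$
Since $\alpha(N+E)\ge\operatorname{Re}\operatorname{tr}E/t$, it suffices to show that $\operatorname{Re}\hat E_{11}\le o(\varepsilon)$. Take any sequence along which $E/\varepsilon$ converges, and let $D$ be the limit of the leading $w\times w$ submatrix of $\hat E/\varepsilon$. By (6.1) and (6.2),
$$\varepsilon^{-t/u}\det(\varepsilon^{1/u}\zeta I-N-E)\longrightarrow\zeta^{t-wu}\det(\zeta^uI-D).$$
The roots of the limit lie in the closed left half-plane. The constraints make $D_{11}$ an eigenvalue of $D$, so these roots include all $u$th roots of $D_{11}$. The latter sum to zero and must therefore be purely imaginary. Hence $D_{11}\le0$ if $u=2$, and $D_{11}=0$ if $u\ge3$. This proves (6.3).

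*Case C: all remaining nonexceptional structures.* Here $u_1>u_2$ and $u_1+u_2\ge5$, so $u_1\ge3$. Require
$$\operatorname{Re}\hat E_{12}=\varepsilon^{5/4},\qquad\hat E_{1b}=0\quad(3\le b\le w),$$
and put $\psi(E)=\operatorname{Re}(\operatorname{tr}E+\hat E_{21})/t$. Lemma 3.2 gives $s_l=O(\varepsilon^{l/2})$. Equation (6.2) with $h=1$ then gives $\hat E_{11}=O(\varepsilon^{3/2})$. With $h=2$ it gives
$$\sum_{b=2}^w(\hat E_{11}\hat E_{bb}-\hat E_{1b}\hat E_{b1})=O(\varepsilon^{5/2}).$$
Thus $\hat E_{12}\hat E_{21}=O(\varepsilon^{5/2})$, so $\hat E_{21}=O(\varepsilon^{5/4})$. This proves (6.3).

Now restore the index $j$. Let $\mathcal L\subseteq\mathcal X$ be the subspace defined by the constraints above for $j\in S$, with $\varepsilon^{5/4}$ replaced by $0$, together with
$$\sum_{j\in S}\psi_j(x_j)=0.$$
Take $\mathcal L$, with a Euclidean norm, as the parameter space. Let $E_j(x)=x_j$, except that in Case C we add $\|x\|^{5/4}$ to the entry $\hat E_{12}$. This addition changes neither $\psi_j$ nor the derivative at $0$. Put
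$$A(x)=A_0+\sum_je_j\operatorname{Re}\big(\lambda_jQ_jE_j(x)P_j^T\big).$$
This function is $C^1$, and it is affine if Case C does not occur.

We have $A(x)Q_j=\lambda_jQ_j(I+N_j+E_j(x))$, so
$$\rho(x)\ge\rho_0\big(1+\alpha(N_j+E_j(x))\big).$$
If $\rho(x)\le\rho_0$, then (6.3) applies to every $j\in S$ with $\varepsilon=\|x\|$. At least one $\psi_j(x_j)$ is nonnegative, so (1.1) holds.

It remains to compute $\mathcal K$. The elements of $\mathcal Z_j$ that represent linear combinations of the homogeneous constraints on component $j$ form a space $\mathcal D_j$. In Cases A, B, and C, respectively, it is
$$\sum_{b<p}\mathbb FZ_{pb},\qquad\sum_{b=2}^w\mathbb FZ_{1b},\qquad\mathbb RZ_{12}+\sum_{b=3}^w\mathbb FZ_{1b}.$$
In each case $\dim\mathcal D_j=\delta_j$. The functional $\psi_j$ is represented by $\Psi_j=Z_{pp}$, $(I+Z_{11})/t$, or $(I+Z_{21})/t$, respectively. All these matrices have real trace. Comparing blocks shows that the sum $\mathcal P_j+\mathcal D_j+\mathbb R\Psi_j$ is direct; in Case B this uses $u_1=u_2$.

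With $\Psi_j=0$ for $j\notin S$, we have
$$\mathcal Z\cap\mathcal L^\perp=\mathbb R\Psi\oplus\bigoplus_{j\in S}\mathcal D_j.$$
The space $\mathcal K$ is obtained from this one by multiplying component $j$ by $I+N_j$. That operation preserves $\mathcal Z_j$, $\mathcal P_j$, and the trace on $\mathcal Z_j$. Hence $\mathcal K\cap\mathcal P=0$, which completes (i). Moreover,
$$\Delta(S')=\sum_{j\in S\cap S'}\delta_j+\begin{cases}1&\text{if }S\subseteq S',\\0&\text{otherwise.}\end{cases}$$
Since every derogatory eigenvalue has $\delta_j\ge1$, (ii) follows. □

The generic count is also sharp in the nondefective case.

THEOREM 6.2. *Suppose that the active eigenvalues of $A_0$ are nondefective and that $q\le m<m_*$. Then there is a nonempty open set of $(A_1,\dots,A_m)$ for which $x_0$ is a strict local minimizer of $\rho$ but no dual tuple exists.*

*Proof.* The Hermitian tuples in $\mathcal X$ with total trace zero form a space of dimension $m_*-1$. Each nonzero member has a component with a positive eigenvalue. Choose the $A_k$ so that $C_1,\dots,C_m$ are independent members of this space. Then $\max_j\alpha((H'd)_j)>0$ on the unit sphere, and by compactness the same holds for all nearby data. By (3.3), $x_0$ is a strict local minimizer for all such data.

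On an open dense subset of this neighborhood, the $m\times q$ matrix with entries $\operatorname{Re}\operatorname{tr}(C_k)_j$ has rank $q$. There no dual tuple exists. □

Some questions of sharpness remain open. For an exceptional eigenvalue, the construction of Case A still works but has $\dim\mathcal D_j=\delta_j+1$. The best allowance is therefore $\delta_j$ or $\delta_j+1$, and we have not determined which. For the structures in Case C our counterexamples are not twice differentiable, so a larger allowance may be valid for affine functions. Finally, we do not know whether $m_*$ is optimal when some active eigenvalue is defective.
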